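# Boundary Defense for Generic AC State Estimation with Barely More Than Two Sensors per Bus

Claude

*Autonomous unpublished manuscript*

## Abstract

False data from one area of a power grid should not spoil the state estimate elsewhere. The boundary defense theorem of Jin, Lavaei, Sojoudi and Baldick guarantees this when measurements are abundant and every line on the border of the attack passes a test. We show that an arbitrarily small density of extra sensors suffices, with no condition on the attacked area.

Suppose that active and reactive injections are measured at every bus, and that the grid splits into connected cells of at most $\beta$ buses, each containing a voltmeter. Assume generic admittances and voltages, and exact readings outside the attack. On every graph, one estimator then recovers the voltage magnitude and line flows at all but $6\beta k$ buses when any $k$ buses are attacked. On graphs of polynomial growth, a linear-time estimator recovers them at every bus farther than $O(\beta\log 2\beta)$ from the attack, and is Lipschitz stable under noise. Neither estimator knows where the attack is.

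A second theorem allows arbitrary admittances and any placement that determines the state by rational formulas. On graphs of polynomial growth, random phasor measurement units of any positive density then give containment and, with high probability, polynomial-time recovery of generic states from exact readings. Lower bounds show that two sensors per bus are not enough and that the radii are optimal up to a logarithm. The estimators are nonconvex and their constants may be large.

---

State estimation fuses the readings of a whole grid into one vector of voltages, so an error introduced in one substation can surface in any other. An operator cannot hope to learn the state of an area whose meters are controlled by an adversary. The realistic goal is to keep the rest of the estimate intact.

Jin, Lavaei, Sojoudi and Baldick [1] formulated this goal as *boundary defense*. They lift the AC equations to a linear model with one variable per bus and two per line [2], and prove containment for convex estimators under two hypotheses. First, the lifted model must have full column rank outside the attack, which takes at least about three readings per bus when injections are measured. Second, each line leaving the attacked area must have a vulnerability index below one. Between 30% and 49% of the lines in their test grids fail this test, and their experiments indicate that injection readings weaken the defense. They ask how the number and location of sensors govern vulnerability.

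Other work addresses parts of this question. Topological criteria decide whether a Jacobian has full rank [3,4], and vertex cuts describe unobservable injection attacks [5]. Attacked areas can be located in the DC model [6]. Small perturbations of uniformly regular nonlinear programs decay exponentially with distance [7]. We know of no earlier result that confines arbitrary false data exactly in the nonlinear model with close to the minimum number of sensors.

Here we show that, for generic data on graphs of polynomial growth, the threshold for boundary defense is two sensors per bus. Injections alone defend no bus. With $\varepsilon n$ well-spread voltmeters added, every attack is confined to a collar of width about $1/\varepsilon$.

## Containment without abundant data

The grid is a connected graph with $n\ge2$ buses, voltages $v\in\mathbb C^n$, series admittances $y$ and arbitrary fixed shunts. The *local state* of bus $i$ is

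$$x_i(v)=\big(|v_i|^2,\ (\bar v_iv_j)_{j\sim i}\big).$$

It gives the magnitude at $i$, and the flows and angle differences on all incident lines. An *attack on $S$* replaces every reading located at a bus of $S$ by an arbitrary value. Other readings are exact unless noise is mentioned.

We write $B(t,r)$ for the ball of radius $r$ around $t$. The graph has *polynomial growth* if $|B(t,r)|\le ar^d$ for all $t$ and $r\ge1$; implicit constants may depend on $a$ and $d$. *Generic* means outside a proper real algebraic subset.

**Theorem 1 (Boundary defense with sparse voltmeters).** *Suppose that active and reactive injections are measured at every bus, and that the buses are partitioned into connected cells of at most $\beta$ buses, each containing a voltmeter. For generic $(y,v)$, the following hold simultaneously for all sets $S$.*

**(i)** *Let $b$ be the number of buses of $S$ with a neighbor outside $S$. Let $u$ be any state with the same readings as $v$ outside $S$. For each $r\ge1$, at most*

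$$3\beta b\;2^{-\lfloor (r-1)/(3\beta)\rfloor}$$

*buses at distance at least $r$ from $S$ have $x_i(u)\ne x_i(v)$. If $b\ge1$, there is no such bus at distance $1+3\beta\log_2(6\beta b)$ or more.*

**(ii)** *Under an attack on $S$, any state that fits the reported readings outside a smallest possible set of buses has the correct local state at all but $6\beta|S|$ buses.*

**(iii)** *Suppose that the graph has polynomial growth and that a bound $V\ge\max_i|v_i|$ is known. There is a radius $R=O(\beta\log2\beta)$ such that a global least-squares fit to the readings in $B(t,R)$ returns $x_t(v)$ whenever $S\cap B(t,R)=\emptyset$. If those readings carry noise $w$, the error is at most $\kappa_t\|w\|_2$, where $\kappa_t$ depends only on $V$ and on the network and voltages in $B(t,R+1)$. For fixed $\beta$, all $n$ fits take $O(n)$ operations.*

Parts (i) and (ii) assume nothing about the topology. In part (iii), the width of the collar does not depend on the size of the grid or on the size, shape or values of the attack.

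The sensor requirement is light. Any placement with a voltmeter within distance $\ell$ of every bus qualifies, with $\beta\le\max_i|B(i,\ell)|$. Also, a graph of maximum degree $\Delta$ with $n\ge k$ splits into connected cells of between $k$ and $\Delta k$ buses: repeatedly cut a lowest subtree with at least $k$ buses off a spanning tree rooted at a leaf, and merge the remainder into an adjacent cell. Thus $(2+1/k)n$ readings give $\beta=\Delta k$.

No line flow is measured, and the lifted matrix of [1] can be far from full rank. The weakness of injection readings observed there is therefore not intrinsic to the data.

As in [1], angle differences can be summed along any path that avoids the collar. If each cell has a phasor measurement unit (PMU) in place of its voltmeter, summing inside the cell gives the absolute phasor, with radius $R+\beta$.

## From generic lines to random sensors

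Theorem 1 needs injections at every bus and generic admittances. Both requirements can be dropped if the extra sensors are PMUs placed at random.

A *base placement* is any collection of voltmeters, individual active or reactive flow and injection readings, and PMUs. It is *identifiable* if the real and imaginary parts of every $v_i$ are rational functions of its readings. Injections at all buses with one reference PMU are identifiable for every shunt-free network of passive inductive lines (Lemma 1). So is any placement whose lifted matrix has full column rank, once a reference PMU is added.

**Theorem 2 (Boundary defense with random PMUs).** *Fix any admittances and an identifiable base placement. Give each bus a PMU independently with probability $\varepsilon\in(0,1)$.*

**(i)** *For every $t$ and $R$, the phasor $v_t$ is a rational function of the readings in $B(t,R)$, except with probability at most*

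$$4\,|B(t,R+1)|\,(1-\varepsilon)^{\lfloor R/4\rfloor}.$$

**(ii)** *Suppose that the graph has polynomial growth. There are an estimator and radii $\rho_t$, chosen before the readings are seen, such that for generic $v$ the estimator returns $v_t$ under every attack that misses $B(t,\rho_t)$. For some $R_0=O(\varepsilon^{-1}\log(2/\varepsilon))$,*

$$\mathbb P(\rho_t>r)\le e^{-\varepsilon(r-4R_0)/32}.$$

*With probability at least $1-1/n$, all radii are at most $4R_0+64\varepsilon^{-1}\ln n$ and the running time is polynomial in $n$. The exponent depends on $\varepsilon$, $a$ and $d$.*

Locality is easy to arrange by placing PMUs along separators. Theorem 2 shows that no such planning is needed, even at densities where the PMUs separate nothing.

The closest earlier result is due to El Alaoui and Montanari [8], in the line of pinning arguments such as [9]. For finite alphabets on amenable graphs, they show that revealing a small random fraction of the variables makes local estimation nearly Bayes-optimal on average. Theorem 2 concerns continuous nonlinear equations, gives exact recovery, and has an exponential tail at each bus.

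## Relating the width of the boundary to sensor density

Call bus $t$ *defensible against $S$* if some estimator returns $|v_t|$ under every attack on $S$, for all $v$ in some nonempty open set. This is a weak demand, since the estimator may know $S$ and have an excellent initial guess.

**Theorem 3 (Limits of boundary defense).** *Suppose that injections are measured at every bus, together with $p$ extra scalar readings. Each extra reading is a polynomial in the state and is located at some bus. For generic $y$, the following hold.*

**(i)** *If $S\neq\emptyset$ contains the locations of all extra readings, then no bus is defensible against $S$. In fact, for generic $v$, some arbitrarily close state has the same readings outside $S$ and a different magnitude at every bus.*

**(ii)** *On a $d$-dimensional torus grid of side greater than $3R$, with $R\ge1$, at most $3^dRp$ buses $t$ are defensible against the complement of $B(t,R)$.*

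**(iii)** *For all $m\ge2$ and $h\ge1$, there is a tree with voltmeters as in Theorem 1, with $\beta=2m+1$, and a set $S$ with $b=2^h$, such that a bus at distance $mh$ from $S$ is not defensible against $S$.*

With $p=0$, part (i) says that one attacked bus leaves every bus undefended. With cells of exactly $\beta$ buses, it shows that the count in Theorem 1(ii) is optimal up to a constant factor. By part (ii), $\varepsilon n$ extra readings of any kind need radius $\Omega(1/\varepsilon)$ to defend half of a lattice. Part (iii) shows that the distance in Theorem 1(i) is optimal up to a constant factor when $b\ge\beta$.

## Conclusion

For generic AC networks of polynomial growth, boundary defense needs neither abundant data nor a favorable attack boundary. Any positive density of well-spread extra sensors provides it, and the width of the collar is the reciprocal of that density, up to a logarithm.

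These results establish what is possible; they do not replace the convex estimators of [1]. The estimator in Theorem 1(ii) involves an exponential search, and the local fits cost time exponential in the patch size. We give no explicit bound on $\kappa_t$. It may be large, because Theorem 1 uses the coupling between magnitudes and angles that the DC approximation discards. States restricted to a subvariety, for example by exactly zero injections, are not covered by the generic statements.

## Method summary

For Theorem 1, we compare two states that explain the same trusted readings. Their injection equations are linear in the admittances. A dimension count, in the style used for generic phase retrieval [10], shows that each boundary bus of the region where they differ can support at most two buses of equal magnitude inside it. The region must therefore shrink geometrically away from the attack. One degenerate case is removed using Connelly's stress argument [11], with a flat-voltage certificate of the kind used in [12]. The comparison behind part (ii) is the usual one for sparse outliers [13].

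For Theorem 2, we expose the PMUs layer by layer. Each layer removes an expected fraction $\varepsilon$ of the remaining ambiguity, measured first by transcendence degree and then by the logarithm of a field degree. The few unresolved buses form small clusters, as in Beck's method [14]. Theorem 3 uses disjoint paths, as do the rank criteria in [4].

---

# Supplementary Material

Section A fixes the model and lists the standard facts used. Sections B, C and D prove Theorems 1, 2 and 3.

## A. Preliminaries

### A.1 Power system modeling

The graph is simple. Line $\{i,j\}$ has series admittance $y_{ij}=y_{ji}$ and fixed shunts $s_{ij},s_{ji}\in\mathbb C$ at its ends. The conjugates of the complex flow and injection at $i$ are

$$f_{ij}(v)=y_{ij}\,\bar v_i(v_i-v_j)+s_{ij}|v_i|^2,\qquad f_i(v)=\sum_{j\sim i}f_{ij}(v).$$

A voltmeter reads $|v_i|^2$ and a PMU reads $v_i$. Each of these sensors is located at $i$, and its reading is a polynomial of degree at most two in the real coordinates of the voltages at $i$ and its neighbors.

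Multiplying $(y,s)$ by a positive number only rescales the power readings. Hence an open condition on ranks that holds at $(y,0)$ also holds at $(Ty,s)$, for any fixed $s$ and all large $T$. We call this *rescaling*.

### A.2 Standard facts

**(F1)** The following facts about semialgebraic sets are in [15]. Dimension does not increase under projection, and is at most the dimension of the image plus the largest fiber dimension. A null semialgebraic set lies in a proper algebraic set. Off a subset of smaller dimension, a semialgebraic set is locally a $C^1$ manifold, and a semialgebraic function on it is $C^1$.

**(F2)** For a quartic in $N$ real variables, one can find a zero (if there is one), or a minimizer over a ball, in $2^{O(N)}$ operations [16]. Operations are real arithmetic, comparisons, and extraction of real roots of univariate polynomials.

**(F3)** If $g_1,\dots,g_N\in\mathbb R[X_1,\dots,X_N]$ are algebraically independent, then $[\mathbb R(X):\mathbb R(g)]\le\prod_i\deg g_i$. This is Bézout's theorem.

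## B. Boundary defense with sparse voltmeters

### B.1 Three lemmas

**Lemma 1 (A fully metered network).** *On a connected network with $k\ge2$ buses, let $h$ consist of all injections and $|v_1|^2$. Every product $\bar v_iv_j$ is a rational function of $h(v)$ in each of these cases:*

- *(a) $s=0$, and some $\lambda\in\mathbb C$ has $\operatorname{Re}(\lambda y_{ij})>0$ on all lines;*
- *(b) $s$ is arbitrary and $y$ is generic.*

*Consequently, for generic $(y,v)$, the equation $h(u)=h(v)$ forces $u=e^{\mathrm i\varphi}v$.*

*Proof.* For $\omega\in\mathbb R^{2k+1}$, write $\omega^\top h(u)=u^*M(\omega)u$ with $M(\omega)$ Hermitian. Call $\omega$ a *stress* at $v$ if $\omega^\top Dh(v)=0$, or equivalently $M(\omega)v=0$. Call $(y,s,v)$ *good* if $Dh(v)$ has rank $2k-1$ and some stress has $\operatorname{rank}M(\omega)=k-1$. Both ranks are the largest possible for $v\ne0$, and left kernels vary continuously at constant rank. So goodness is an open condition.

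In case (a), consider $v=\mathbf 1$. The differential of the injections is $\delta\mapsto Y\delta$, where $Y$ is the Laplacian with weights $y$. Moreover,

$$\operatorname{Re}\Big(\lambda\sum_if_i(u)\Big)=\operatorname{Re}(\lambda\,u^*Yu)=\sum_{\{i,j\}}\operatorname{Re}(\lambda y_{ij})\,|u_i-u_j|^2 .$$

Thus $\ker Y$ consists of the constant vectors, and the voltmeter leaves only the imaginary constants. The display also exhibits a stress of rank $k-1$. So this point is good.

In case (b), rescaling gives a good point. Cramer's rule extends its stress rationally in $(y,v)$, so goodness follows from the nonvanishing of two nonzero rational functions. Hence generic $y$ has a good $v$.

Fix such a $y$. The field $K=\mathbb R(h)$ has transcendence degree $2k-1$, so two readings are algebraic over the others. The gradients of their minimal relations, evaluated at $h$, are two stresses with entries in $K$. They span the stress space at generic $v$. Since the good $v$ form a nonempty open set, some real combination $\omega$ has $M(\omega)$ of rank $k-1$ over $K(\mathrm i)$. Its kernel is spanned by $v$, so $v_j/v_1\in K(\mathrm i)$. Conjugating and multiplying by $|v_1|^2$ gives all the products.

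Finally, clear denominators to get polynomial identities $q(h(u))\,\bar u_iu_j=p_{ij}(h(u))$. They give uniqueness wherever $q(h(v))\ne0$. The set of $(y,v)$ where uniqueness fails is therefore semialgebraic and null. ∎

From now on assume $\bar v_iv_j\notin\mathbb R$ on every line, which is a generic condition. Given a second state $u$, call line $\{i,j\}$ *unchanged* if $(u_i,u_j)=e^{\mathrm i\varphi}(v_i,v_j)$ for some $\varphi$, and *changed* otherwise. Call bus $i$ *level* if $|u_i|=|v_i|$. Both ends of an unchanged line are level. Put

$$A_{ij}=\bar u_i(u_i-u_j)-\bar v_i(v_i-v_j).$$

**Lemma 2 (A single line).** *Suppose that $\{i,j\}$ is changed and $A_{ij}=0$. Then $i$ is not level, $A_{ji}\ne0$, and given $v$ and $u_j$ there are at most two possible values of $u_i$.*

*Proof.* If $i$ were level, then $\bar u_iu_j=\bar v_iv_j$ and the line would be unchanged.

If $A_{ji}=0$, then $A_{ij}+A_{ji}=0$ gives $|u_i-u_j|=|v_i-v_j|\ne0$. Taking absolute values in $\bar u_i(u_i-u_j)=\bar v_i(v_i-v_j)$ would then make $i$ level.

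Finally, let $c=\bar v_i(v_i-v_j)$, which is not real, and let $m=|u_i|^2$. Then $\bar u_iu_j=m-c\ne0$, so $m|u_j|^2=|m-c|^2$. This monic quadratic has at most two roots $m$, and each determines $\bar u_i=(m-c)/u_j$. ∎

The next lemma is the key step.

**Lemma 3 (Two level buses per boundary bus).** *For generic $(y,v)$, the following holds for every state $u$ and every set $X$ of buses. Suppose that each $i\in X$ lies on a changed line and has $f_i(u)=f_i(v)$. Suppose also that $X$ contains no connected component of the graph formed by the changed lines. Let $\partial X$ be the set of buses outside $X$ that are joined to $X$ by a changed line. Then $X$ has at most $2|\partial X|$ level buses.*

*Proof.* Let $E$ be the set of changed lines that meet $X$, and let $\mu$ be the number of level buses in $X$. Unchanged lines carry equal flows in the two states, so

$$\sum_{j:\{i,j\}\in E}y_{ij}A_{ij}=-\sum_{j:\{i,j\}\in E}s_{ij}\big(|u_i|^2-|v_i|^2\big),\qquad i\in X. \tag{1}$$

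This is a complex affine system in $y$. Its coefficients involve only $v$ and the restriction of $u$ to $X\cup\partial X$. We show that any loss of rank in (1) is paid for by a loss of freedom in $u$.

*The rank of (1).* Extend each left null vector $\lambda\in\mathbb C^X$ by zero outside $X$. It satisfies

$$\lambda_iA_{ij}+\lambda_jA_{ji}=0,\qquad\{i,j\}\in E. \tag{2}$$

Call a line of $E$ a *link* if both its ends are in $X$ and $A_{ij}A_{ji}\ne0$. The links partition $X$ into connected *groups*. By (2), a null vector is determined on a group by any one of its values there, and is either zero throughout the group or nowhere zero on it.

Call a group *free* if some null vector is nonzero on it, and let $k$ be the number of free groups. The rank of (1) is at least $|X|-k$.

*One constraint per free group.* A group is not a component of the changed graph, so some line $\{i,j\}\in E$ with $i$ in the group is not a link. Suppose that the group is free.

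If $A_{ij}\neq0$, then $j\notin X$ or $A_{ji}=0$. In either case (2) forces $\lambda_i=0$ for all null vectors, which is impossible. So $A_{ij}=0$.

By Lemma 2, $i$ is not level and $A_{ji}\ne0$. Then (2) forces $\lambda_j=0$ for all null vectors, so $j$ belongs to no free group.

Choose one such line for each free group, and call $i$ its *tail* and $j$ its *head*. The $k$ tails are distinct, and no tail is level or is a head.

*The dimension count.* Record $X$, $E$, the level buses of $X$, and the chosen lines with their tails. There are finitely many possible records. For one record, consider the semialgebraic set of triples $(y,v,u|_{X\cup\partial X})$ with the following properties: the recorded buses are level, the chosen lines are changed and have $A_{ij}=0$, and (1) holds and has rank at least $|X|-k$.

Fix $v$. Each of the $\mu$ level voltages lies on a circle. By Lemma 2, the tail voltages take finitely many values once the other voltages are given. So $u|_{X\cup\partial X}$ ranges over a set of real dimension at most

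$$2|X|+2|\partial X|-\mu-2k .$$

For each such $u$, the admissible $y$ lie in an affine space of real codimension at least $2(|X|-k)$. Hence the triples have dimension at most

$$\dim\{(y,v)\}+2|\partial X|-\mu .$$

If $\mu>2|\partial X|$, their projection to $(y,v)$ is null. Exclude these projections for all records. ∎

### B.2 Proof of Theorem 1

Take $(y,v)$ generic for Lemma 3, and for Lemma 1 applied to every connected subgraph and every choice of its bus $1$. These are finitely many conditions, and they do not involve $S$.

**Part (i).** Let $J$ be the set of buses that lie on a changed line. Every bus outside $J$ has $x_i(u)=x_i(v)$. For $r\ge1$, let $J_r$ consist of the buses of $J$ at distance at least $r$ from $S$. Put $a_r=|J_r|$ and $a_0=a_1+b$.

We use the following *walk* twice. Start at a bus of $J$ and move inside its cell toward the voltmeter. Stop just before the first unchanged line, or on reaching the voltmeter. The last bus lies in the same cell and in the same component of the changed graph as the first. If it is outside $S$, it is level.

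First, no component $H$ of the changed graph avoids $S$. Otherwise the walk would find a level bus in $H$. Subtracting the equal flows on unchanged lines shows that $u$ and $v$ have the same injections in the subnetwork $H$. Lemma 1 would then make all lines of $H$ unchanged, a contradiction.

Thus Lemma 3 applies to $X=J_r$. Its boundary lies in $J$, at distance exactly $r-1$ from $S$. So $J_r$ has at most $2(a_{r-1}-a_r)$ level buses.

Second, by the walk, every cell that meets $J$ and is at distance at least $r$ from $S$ contains a level bus of $J_r$. Together these cells therefore contain at most $2\beta(a_{r-1}-a_r)$ buses. Cells have diameter at most $\beta-1$, so

$$a_{r+\beta-1}\le2\beta\,(a_{r-1}-a_r),\qquad r\ge1. \tag{3}$$

Taking $r=1$ in the same count, at most $2\beta b$ buses of $J$ lie in cells disjoint from $S$. At most $|S|$ cells meet $S$. At most $b$ cells meet both $S$ and its complement, since cells are connected. Hence

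$$a_1\le3\beta b,\qquad |J|\le\beta|S|+2\beta b\le3\beta|S|. \tag{4}$$

Sum (3) over $r=r_0+1,\dots,r_0+2\beta$. As $a_r$ is nonincreasing, this gives $a_{r_0}-a_{r_0+2\beta}\ge a_{r_0+3\beta}$, and so

$$a_{r_0}\ge2a_{r_0+3\beta}.$$

Together with (4), this is the claimed bound. The bound is less than one when $r-1\ge3\beta\log_2(6\beta b)$. If $S=\emptyset$, the same argument gives $J=\emptyset$.

**Part (ii).** Suppose that $u$ fits the reported readings outside a smallest set $S'$. The true state fits them outside $S$, so $|S'|\le|S|$. The states $u$ and $v$ have equal readings outside $S\cup S'$. By (4), $|J|\le3\beta|S\cup S'|\le6\beta|S|$.

**Part (iii).** Choose $R=O(\beta\log2\beta)$ with

$$R\ge3\beta\log_2\big(6\beta a(R+1)^d\big).$$

Apply part (i) to the complement of $B(t,R)$. If this set is nonempty, it has $b\le|B(t,R+1)|$ and lies at distance $R+1$ from $t$. So the vector $h$ of readings in $B(t,R)$ determines $x_t(v)$.

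Let $z$ be the reported values of these readings. The estimator returns $x_t(\hat u)$, where

$$\hat u\in\arg\min\Big\{\|h(u)-z\|_2^2:\ u\in\mathbb C^{B(t,R+1)},\ \|u\|_2^2\le V^2|B(t,R+1)|\Big\}.$$

By (F2), its cost is independent of $n$. The true state is feasible, so $z=h(v)+w$ implies $\|h(\hat u)-h(v)\|_2\le2\|w\|_2$. It remains to prove that, for generic $v$ and all feasible $u$,

$$\|x_t(u)-x_t(v)\|_2\le\kappa\,\|h(u)-h(v)\|_2 . \tag{5}$$

Fix a generic $y$. Let $I$ be the image of $h$, whose dimension $\rho$ is the generic rank of $Dh$. Let $I'\subseteq I$ be the set of values over which $x_t$ is not constant. We have just shown that $h^{-1}(I')$ is null. If $\dim I'=\rho$, then $I'$ would contain a relatively open subset of $I$, whose preimage would be nonempty and open. Hence $\dim I'<\rho$.

Over $I\setminus I'$ we have $x_t=\phi\circ h$ with $\phi$ semialgebraic. By (F1), off a set of dimension less than $\rho$, the set $I$ is locally a $C^1$ manifold on which $\phi$ is defined and $C^1$. That exceptional set has a null preimage, because $Dh$ has rank $\rho$ almost everywhere.

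Thus (5) holds whenever $h(u)$ is close to $h(v)$. It extends to all feasible $u$ because $x_t$ is bounded on the feasible ball. The set of $(y,v)$ for which no $\kappa$ exists is semialgebraic and null, so (5) holds generically. ∎

## C. Boundary defense with random PMUs

For a field $K$ and a set $Z$ of buses, write $K(Z)$ for the field obtained by adjoining $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$ for all $j\in Z$.

### C.1 Two lemmas

**Lemma 4 (Two layers determine the interior).** *Let the base placement be identifiable. Let $U$ be a set of buses, and let $Z$ consist of the buses at distance one or two from $U$. Then $v|_U$ is a rational function of $v|_Z$ and the base readings within distance one of $U$.*

*Proof.* Each real coordinate $\xi$ of $v|_U$ satisfies an identity $q(h)\xi=p(h)$ in the base readings $h$, with $q(h(v))\not\equiv0$. Substitute constants for the voltages outside $U\cup Z$, chosen so that $q(h(v))$ remains a nonzero polynomial. Readings within distance one of $U$ are unaffected. The other readings do not involve $v|_U$, so they become polynomials in $v|_Z$. ∎

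For an extension $K'/K$, let $\Phi(K'/K)$ denote either its transcendence degree or, for finite extensions, $\log_2[K':K]$. Both quantities add in towers. For both, $\Phi(K(j)/K)$ does not increase when $K$ is enlarged.

**Lemma 5 (Sampling contracts ambiguity).** *Suppose that $\Phi(K(Z)/K)$ is finite. Let $T$ contain each bus of $Z$ independently with probability $\varepsilon$. Then*

$$\mathbb E\,\Phi\big(K(Z)/K(T)\big)\le(1-\varepsilon)\,\Phi\big(K(Z)/K\big).$$

*Proof.* Order $Z$, and let $c_j$ be the increment of $\Phi$ when $j$ is adjoined after all earlier buses. Then $\sum_jc_j=\Phi(K(Z)/K)$. Adjoining $j$ after only the earlier buses of $T$ gives an increment of at least $c_j$. Hence $\Phi(K(T)/K)\ge\sum_{j\in T}c_j$. Take expectations and use additivity. ∎

### C.2 Proof of Theorem 2

**Part (i).** Put $L=\lfloor R/4\rfloor$ and $N=2|B(t,R+1)|$. All fields below lie in the field $F$ generated by the $N$ real coordinates of the voltages in $B(t,R+1)$.

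Let $Z_0=\{t\}$. For $1\le k\le2L$, let $Z_k$ consist of the buses at distance $2k-1$ or $2k$ from $t$, and let $T_k\subseteq Z_k$ be those that receive a random PMU. Let $K_{2L}$ be generated over $\mathbb R$ by the base readings in $B(t,R)$, and define $K_{k-1}=K_k(T_k)$.

Lemma 4 with $U=B(t,2k-2)$ gives $K_{k-1}(Z_{k-1})\subseteq K_k(Z_k)$. The sample $T_k$ is independent of the samples in the outer layers. So Lemma 5 shows that $\Phi_k=\Phi(K_k(Z_k)/K_k)$, when finite, satisfies

$$\mathbb E[\Phi_{k-1}\mid T_{k+1},\dots,T_{2L}]\le(1-\varepsilon)\Phi_k . \tag{6}$$

Use transcendence degree on the outer $L$ layers. It is an integer and starts at no more than $N$. By (6), $K_L(Z_L)/K_L$ is algebraic except with probability $N(1-\varepsilon)^L$.

Suppose that it is algebraic, and put $K'=K_L(Z_L)$. The generators of $K_L$ are polynomials of degree at most two. Choose a transcendence basis $g$ among them, and complete it to one for $F$ by a set $X'$ of coordinates. By (F3),

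$$[K':K_L]\le[K':\mathbb R(g)]=[K'(X'):\mathbb R(g,X')]\le2^N .$$

Now use the logarithm of the degree on the inner $L$ layers. It starts at no more than $N$, and it is at least one unless the extension is trivial. By (6), $K_0(Z_0)=K_0$ except with conditional probability $N(1-\varepsilon)^L$.

The field $K_0$ is generated by readings in $B(t,R)$. The total failure probability is at most $2N(1-\varepsilon)^L$, as claimed.

**Part (ii).** Call a bus *hard* if its phasor is not a rational function of the readings within distance $R_0$, and *easy* otherwise. Put $D=a(2R_0+2)^d$. By part (i), we can choose an integer $R_0=O(\varepsilon^{-1}\log(2/\varepsilon))$ so that the probability $\pi$ that any given bus is hard satisfies

$$eD\pi\le e^{-\varepsilon R_0/8}.$$

Join hard buses at distance at most two, and call the resulting components *clusters*.

The estimator first evaluates a rational formula at each easy bus. Deciding whether a bus is easy, and finding its formula, is an elimination problem whose size is independent of $n$.

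For each cluster $U$, all buses at distance one or two from $U$ are easy. The estimator substitutes their values into the base readings within distance one of $U$ and solves for $v|_U$. By Lemma 4, the solution is unique and correct when $v$ is generic and the inputs are correct. By (F2), applied to the sum of squared residuals, this costs $2^{O(|U|)}$ operations. If an attack makes a step fail, that step returns an arbitrary value.

It remains to bound the clusters. For a hard bus $t$, start with the set $\{t\}$. While some bus of its cluster is farther than $2R_0$ from the set, add such a bus that is within distance $2R_0+2$ of the set. One exists because the cluster is connected by steps of length at most two. Let $m_t$ be the final size, and let $m_t=0$ if $t$ is easy.

The cluster has at most $m_tD$ buses and lies within distance $m_t(2R_0+2)$ of $t$. So the estimate at $t$ uses only readings within distance

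$$\rho_t=4R_0(m_t+1).$$

If $m_t\ge k$, the first $k$ chosen buses form a connected set containing $t$ in an auxiliary graph of maximum degree at most $D$. There are at most $(eD)^k$ such sets. The $R_0$-balls of the chosen buses are disjoint, so their hardness events are independent. Therefore

$$\mathbb P(m_t\ge k)\le e^{-\varepsilon R_0k/8},$$

which gives the stated tail for $\rho_t$. By a union bound, with probability at least $1-1/n$ all $m_t$ are less than $16\ln n/(\varepsilon R_0)$. Then the radii are as claimed, all clusters have $O(\log n)$ buses, and the total cost is polynomial. ∎

## D. Lower bounds

**Lemma 6 (Disjoint paths carry independent errors).** *Let $S\ne\emptyset$, and let the buses of $T$ be joined to $S$ by vertex-disjoint paths. For generic $(y,v)$, the gradients of the injection readings outside $S$ and of the functions $|v_t|^2$, $t\in T$, are linearly independent.*

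*Proof.* Stop each path at its first bus in $S$. Extend the paths to a spanning forest with exactly one bus of $S$ in each tree. Set $y=1$ on the forest, $y=0$ elsewhere, $s=0$ and $v=\mathbf 1$.

The differential of the injections outside $S$ is $\delta\mapsto(Y\delta)|_{S^c}$. It is onto, because the grounded Laplacian of the forest is invertible. Its kernel contains the indicator vector of each tree. The indicator of the tree containing $t\in T$ changes $|v_t|^2$ and no other magnitude in $T$.

So some maximal minor is nonzero. By rescaling, this minor is a nonzero polynomial in $(y,v)$ for any fixed $s$. ∎

**Proof of Theorem 3.** Fix a generic $y$. Suppose that, at generic $v$, the gradient of $|v_t|^2$ is not in the span of the gradients of the readings outside $S$. By the constant rank theorem, there is a curve through $v$ along which those readings are constant and $|v_t|$ varies. An attack on $S$ makes the states on this curve indistinguishable. Every nonempty open set contains a generic $v$, so $t$ is not defensible.

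Defensible buses therefore have their gradients in that span at generic $v$. By Lemma 6, if $T$ is joined to $S$ by disjoint paths and $p'$ extra readings lie outside $S$, then

$$\text{at most }p'\text{ buses of }T\text{ are defensible against }S. \tag{7}$$

**Part (i).** Apply Lemma 6 with $T=\{t\}$ for each $t$. None of the $n$ magnitudes has zero differential on the kernel of the readings outside $S$. Some vector in that kernel therefore changes all of them. A curve in the fiber tangent to this vector gives the claim.

**Part (ii).** Let $Q$ be a box of side $R$, and let $Q'$ be the concentric box of side $3R$. Call $t$ *protected* if it is defensible against the complement of $B(t,R)$. Protected buses of $Q$ are also defensible against the complement of $Q'$.

Lines parallel to the first axis give disjoint paths from $Q$ to that complement. By (7), the number of these lines that contain a protected bus of $Q$ is at most the number $p(Q')$ of extra readings in $Q'$. So $Q$ has at most $R\,p(Q')$ protected buses.

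Sum over all $n$ translates of $Q$. Each bus is counted $R^d$ times and each extra reading $(3R)^d$ times. Hence there are at most $3^dRp$ protected buses.

**Part (iii).** Take a complete binary tree of depth $h$, and subdivide each edge into a path of $m$ lines. Let $S$ be the set of leaves. Place a voltmeter at the first bus on the left edge below each branching vertex, including the root.

Form a cell from each branching vertex, the interior buses of the two edges below it, and any leaves at their ends. Each cell is connected, contains a voltmeter, and has at most $2m+1$ buses.

From the root and from each voltmeter, walk downward, taking the right edge at every branching vertex. These paths are disjoint and end in $S$. By Lemma 6, the gradient of the root's magnitude is independent of the gradients of all readings outside $S$. So the root, at distance $mh$ from $S$, is not defensible. ∎
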